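# A Short Proof of the Super-Turing Power of Plastic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noise-free recurrent neural networks with saturated-linear cells, whose weights are bounded and vary with time in an arbitrary, input-independent way. Cabessa and Siegelmann proved that these plastic networks decide exactly **P/poly** in polynomial time, and every language in exponential time, whether the weights are rational or real and whether or not the varying weights are limited to two values. We give a short proof of their theorem in full. Instead of simulating a Turing machine that stores and decodes advice, we let the changing weights drive the evaluation of Boolean circuits directly. One explicit network of fifteen cells, with five biases that switch between 0 and 1, serves for all languages and both time bounds. The only result we import is the textbook fact that languages in **P/poly** have circuits of polynomial size. A few more lines give the equivalence with static real-weighted networks.

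*Keywords*: Plastic neural networks; analog neural networks; Boolean circuits; advice; super-Turing.

## 1. Introduction

The synapses of a nervous system change while it works. To measure what such change can contribute to computation, Cabessa and Siegelmann [1] studied recurrent neural networks (RNNs) whose weights follow an arbitrary bounded sequence, fixed before the input is given. They showed that these networks have the same *super-Turing* power as static networks with real weights: they decide the class **P/poly** in polynomial time, and all languages in exponential time. Rational weights with two-valued updates already reach this level, and real weights with general updates do not pass it.

In their proof, the changing weights deliver data. A static subnetwork records the data, locates the part that concerns the input, and runs a Turing machine on it. The proof therefore depends on the Turing universality of rational networks, together with counters, buffers and concurrent routines that connect the simulated machine to the stream. Is any of this machinery needed?

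We show that it is not. We use the changing weights as *instructions*, each executed on arrival and then forgotten. Five instructions suffice to evaluate any Boolean circuit. The network evaluates the circuits for input lengths $1,2,3,\ldots$ in turn, and two extra gates in each circuit suppress its answer unless the length is the right one. The sequence of instructions is the same for every input, so the network never has to branch, wait or search. The converse direction is a single rounding estimate. Table 1 compares the two proofs.

Table 1. Ingredients of the two proofs.

| | Proof in [1] | Present proof |
|---|---|---|
| Imported result | Rational RNNs simulate Turing machines | **P/poly** has polynomial-size circuits |
| Networks | Two, specified by pseudocode | One, with every weight given |
| Nonuniform information | Stored, searched and decoded | Executed on arrival |
| Upper bound | Weights and activations truncated, output cells added | Weights rounded |
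| Static real networks | Characterization cited | Characterization derived |

## 2. The Model

We use the model of [1]. A network has cells $x_1,\ldots,x_N$ and two binary input lines, $u_d$ for data and $u_v$ for validation. All cells start at $0$ and evolve by

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}(t)\,x_j(t)+\sum_{j\in\{d,v\}}b_{ij}(t)\,u_j(t)+c_i(t)\Big),\tag{1}$$

where $\sigma(z)=\min(1,\max(0,z))$. The weights $a_{ij}(t)$, $b_{ij}(t)$, $c_i(t)$ do not depend on the input, and they all lie in one bounded interval. The weights $c_i(t)$ are called *biases*. Two cells $y_d,y_v$ carry the output and feed no cell. Appendix A recalls how a network decides a language.

A network is *static* if its weights are constant, and *plastic* if they are allowed to vary. It is *bi-valued* if all its nonconstant weights take their values in one two-element set. With rational or real weights, this gives the plastic models Pl-RNN[ℚ] and Pl-RNN[ℝ] and their bi-valued versions Pl₂-RNN[ℚ] and Pl₂-RNN[ℝ]. Each of the four contains Pl₂-RNN[ℚ] and is contained in Pl-RNN[ℝ]. The static real model St-RNN[ℝ] is also contained in Pl-RNN[ℝ].

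Languages are subsets of $\{0,1\}^+$. A language is in **P/poly** if a Turing machine decides it in polynomial time, given an advice word of polynomial length that depends only on the input length $n$. *Exponential time* means time $2^{O(n)}$.

## 3. Networks, Machines and Circuits: Previous Work

Siegelmann and Sontag proved that static rational networks simulate Turing machines [2], and that static real networks correspond to nonuniform circuit families [3]. We borrow several devices from these papers: coding a bit sequence as a point of a Cantor set, shifting the code with an alternating sum of sigmoids, gating a value by a bit, and reading an infinite sequence out of a real weight. Our upper bound is a pared-down form of their argument that linear precision suffices, which was extended to plastic networks in [1]. We verify each device where it is used.

Cabessa and Siegelmann established the super-Turing power of networks with evolving weights in [4], and included bi-valued plasticity in [1]. The idea of sending the information for all input lengths, one after another, through varying biases is theirs. Cabessa and Strozecki [5] later refined the correspondence with advice machines and obtained hierarchies based on Kolmogorov complexity. These treatments all build on the simulation in [2].

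A plastic network unfolded in time is a deep network of constant width, and our evaluation of gates has close relatives in that setting. Vardi, Yehudai and Shamir [6] simulate a wide ReLU layer by packing its values into one number and scanning the digits, using bit extraction in the tradition of [7]. Bournez, Cohen, Cohen and Wurm [8] evaluate 3-CNF formulas on Cantor-coded assignments at width three. Those constructions build a separate feedforward network for each finite task. Here one two-valued schedule must serve all input lengths, while an input of unknown length is still arriving.

The one result we use without proof does not concern neural networks. A *circuit* is a nonempty list of gates. Each gate is the NOR of two arguments, possibly equal, chosen among the inputs and the earlier gates. The last gate is the output, and the *size* is the number of gates. A language $L$ *has circuits of size $s$* if, for each $n\ge1$, some circuit of size at most $s(n)$ computes membership in $L$ on $\{0,1\}^n$.

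**Theorem 1** (see [9, Theorem 6.18]). *Every language in* **P/poly** *has circuits of polynomial size.*

The usual statement has AND, OR and NOT gates, each of which can be replaced by at most three NOR gates. Note also that disjunctive normal form gives every language circuits of size $O(n2^n)$.

## 4. Results

### 4.1. *Plastic networks*

The following statement contains the main theorem of [1] (Theorem 4 there) and its extensions to the other plastic models (Theorems 5 and 6 there).

**Theorem 2.** *In each of the models* Pl₂-RNN[ℚ], Pl-RNN[ℚ], Pl₂-RNN[ℝ] *and* Pl-RNN[ℝ]:

(a) *the languages decidable in polynomial time are exactly those of* **P/poly**;

(b) *every language is decidable in exponential time.*

**Proof.** By Lemma 4 of Appendix A, the largest model decides only languages of **P/poly** in polynomial time. By Proposition 6, the smallest model decides any language with circuits of size $s$ in time $O(n\,s(n)^2)$, provided that $s$ is nondecreasing and $s(n)\ge n$. For a language in **P/poly**, Theorem 1 lets us take $s$ polynomial. For an arbitrary language, take $s(n)=O(n2^n)$. □

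In particular, plastic networks decide languages that no Turing machine decides.

### 4.2. *Static real networks*

The same construction recovers the characterization of static real networks in [3], and with it Corollary 7 of [1].

**Corollary 3.** *Statements* (a) *and* (b) *also hold for* St-RNN[ℝ]. *Hence all five models decide the same languages in polynomial time, and likewise in exponential time.*

**Proof.** Lemma 4 covers static networks. Lemma 7 turns the network of Proposition 6 into a static real network with the same outputs. □

## 5. Discussion

The proof is short because all control is exercised by the schedule of weights. When a gate needs an earlier value, the position of that value in memory is known in advance, and the schedule contains the right number of shifts. No address is stored and no circuit description is parsed. Saturation saves a further register: a scanned 1 can drive the scanning register to the code of $111\cdots$, where it stays, and this computes a disjunction.

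We have not optimized the quantities that the theorem leaves free. Our network has five varying biases, where those of [1] have two, and evaluating a circuit takes time quadratic in its size. As in [1], arithmetic is exact, and an undecidable language requires a noncomputable schedule. The separate results of [1] on noisy networks are not treated here.

## 6. Conclusion

The super-Turing power of plastic networks follows from one small circuit evaluator and one rounding estimate, without the Turing universality of static networks. The argument relies on the freedom to prescribe the weights in advance. It would be interesting to know whether a similarly direct construction exists when the weights must follow a local learning rule.

## Appendix A. Proofs of the Results

We use the input and output convention of [1]. A word $u=u_0\cdots u_{n-1}$ is presented by setting $(u_v(t),u_d(t))=(1,u_t)$ for $t<n$, and $(0,0)$ afterwards. The network *answers $\eta\in\{0,1\}$ in time $\tau$* if $(y_v,y_d)$ equals $(1,\eta)$ at time $\tau-1$ and $(0,0)$ at all other times. It *decides $L$ in time $f$* if it answers on every word $u$ in time at most $f(|u|)$, with answer $1$ exactly when $u\in L$.

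### A.1. *The upper bound*

**Lemma 4.** *If a* Pl-RNN[ℝ] *decides $L$ in polynomial time, then $L\in$* **P/poly**.

**Proof.** Suppose that the network has $N$ cells, that its weights are bounded in absolute value by an integer $W$, and that it answers on inputs of length $n$ within $T=T(n)$ steps, where $T$ is a polynomial with integer coefficients. Put $K=NW+N+3$ and $q=KT+2$.

Round each weight used before time $T$ toward zero, to a multiple of $2^{-q}$. The rounded weights occupy $O(T^2)$ bits and depend only on $n$. They form the advice.

Given the advice and an input, a Turing machine computes the states $\tilde x(t)$ of the rounded network exactly, for $t\le T$. By induction, each $\tilde x_i(t)$ is a multiple of $2^{-qt}$ in $[0,1]$, so this takes polynomial time.

Let $\varepsilon(t)=\max_i|x_i(t)-\tilde x_i(t)|$. Since $\sigma$ is 1-Lipschitz and all activations and inputs lie in $[0,1]$,

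$$\varepsilon(0)=0,\qquad \varepsilon(t+1)\le NW\varepsilon(t)+(N+3)\,2^{-q}.$$

Hence $\varepsilon(t)\le K^t2^{-q}\le 1/4$ for $t\le T$. The true outputs are bits, so the machine recovers them by rounding to the nearest integer, and returns the network's answer. □

### A.2. *The network*

Code an infinite bit sequence $w=w_1w_2\cdots$ by

$$\langle w\rangle=\sum_{i\ge1}2w_i3^{-i}\in[0,1].$$

Then $\langle000\cdots\rangle=0$, $\langle111\cdots\rangle=1$, and $\langle bw\rangle=(2b+\langle w\rangle)/3$ for a bit $b$. For $z=\langle bw\rangle$, it follows that

$$\big(\sigma(3z),\,\sigma(3z-1),\,\sigma(3z-2)\big)=\begin{cases}(\langle w\rangle,\,0,\,0)&\text{if }b=0,\\(1,\,1,\,\langle w\rangle)&\text{if }b=1.\end{cases}\tag{A.1}$$

In both cases the middle entry is $b$ and the alternating sum is $\langle w\rangle$.

Our network $\mathcal U$ has two storage cells, eight working cells and five command cells. Capital letters $H,G,R$ abbreviate linear combinations of cells, and a superscript $+$ denotes the value at the next time step.

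*Storage cells.* With $H=h_0+h_1$, let

$$h_0^+=\sigma(H-u_v),\qquad h_1^+=\sigma\Big(\frac{6+2u_d+H}{9}+u_v-1\Big).$$

Suppose that $H=\langle w\rangle$. If $u_v=0$, then $(h_0^+,h_1^+)=(H,0)$. If $u_v=1$, then $(h_0^+,h_1^+)=(0,\langle1\,u_d\,w\rangle)$. On an input of length $n$, we therefore have

$$H(t)=\langle\,1u_{\nu-1}\;1u_{\nu-2}\cdots1u_0\;000\cdots\rangle,\qquad\nu=\min(t,n).\tag{A.2}$$

*Working cells.* These are $\ell,k,p,r_0,r_1,r_2,y_v,y_d$. Put

$$G=\ell+p+k,\qquad R=\ell+p+r_0-r_1+r_2.$$

The register $G$ will hold the input and the gate values computed so far, and $R$ is a copy that is consumed by reading. When it is not inhibited, each working cell follows its equation below:

$$\begin{aligned}
&\ell^+=\sigma(H),\qquad k^+=\sigma(G),\qquad p^+=\sigma\Big(\frac{2(1-r_1)+G}{3}\Big),\\
&r_j^+=\sigma(3R-j)\quad(j=0,1,2),\\
&y_v^+=\sigma(3G-1),\qquad y_d^+=\sigma(9G-7).
\end{aligned}\tag{A.3}$$

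*Command cells.* A *program* is an infinite sequence $I_1,I_2,\ldots$ of instructions from Table A.1. Each of the five instructions $I$ has a command cell $e_I$ with $e_I(t+1)=\sigma(c_I(t))$, where the bias $c_I(t)$ is $1$ if $I_{t+1}=I$ and $0$ otherwise. This cell has a synapse of weight $-20$ to every working cell that $I$ does not enable.

All cells take values in $[0,1]$, so no argument of $\sigma$ in (A.3) exceeds $20$. Hence, in the step from $t\ge1$ to $t+1$, the working cells enabled by $I_t$ follow (A.3), and the others become $0$. The outputs are $0$ at times $0$ and $1$, and after every instruction other than EMIT.

Only the five biases $c_I$ depend on time or on the program. Thus $\mathcal U$ is a Pl₂-RNN[ℚ] under every program.

Table A.1. The instructions. All rows but the first assume $G=\langle g\rangle$. The rows SHIFT and OR assume $R=\langle bw\rangle$, and PUSH assumes $r_1\in\{0,1\}$.

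| Instruction | Enabled cells | Effect |
|---|---|---|
| LOAD | $\ell$ | $G^+=R^+=H$ |
| SHIFT | $k,r_0,r_1,r_2$ | $G^+=G$, $\;R^+=\langle w\rangle$, $\;r_1^+=b$ |
| OR | $k,r_0$ | $G^+=G$; $\;R^+=\langle w\rangle$ if $b=0$, and $R^+=\langle111\cdots\rangle$ if $b=1$ |
| PUSH | $p$ | $G^+=R^+=\langle\gamma g\rangle$, where $\gamma=1-r_1$ |
| EMIT | $y_v,y_d$ | $y_v^+=g_1$, $\;y_d^+=g_1\wedge g_2$ |

The effects are read off from (A.1) and (A.3). For $y_d$, note that $9G-7=6g_1+2g_2-7+\langle g_3g_4\cdots\rangle$. This is at least $1$ if $g_1=g_2=1$, and at most $0$ otherwise.

### A.3. *Evaluating circuits*

**Lemma 5.** *Let $1\le i\le j$, and suppose that $G=R=\langle g\rangle$. Execute $j$* SHIFT *instructions, with the $i$-th replaced by* OR *if $i<j$, and then* PUSH. *Afterwards $G=R=\langle\gamma g\rangle$, where $\gamma=\mathrm{NOR}(g_i,g_j)$.*

**Proof.** The first $j$ steps preserve $G$. If $i=j$ or $g_i=0$, each of them removes one bit from $R$, and the last leaves $r_1=g_j$. Otherwise step $i$ sets $R=\langle111\cdots\rangle$, which SHIFT preserves, and step $j$ leaves $r_1=1$. In both cases $r_1=g_i\vee g_j$, and PUSH prepends its negation. □

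**Proposition 6.** *Let $L$ have circuits of size $s$, where $s$ is nondecreasing and $s(n)\ge n$. Then, under a suitable program, $\mathcal U$ decides $L$ in time $O(n\,s(n)^2)$.*

**Proof.** Let $C_m$ be the circuit for length $m$. Form a circuit $D_m$ on inputs $w_1,\ldots,w_{2m+1}$ by listing:

1. the gate $\alpha=\mathrm{NOR}(w_{2m-1},w_{2m-1})$;
2. the gates of $C_m$ applied to $(w_{2m},w_{2m-2},\ldots,w_2)$, ending with its output $\eta$;
3. the gate $\beta=\mathrm{NOR}(\alpha,w_{2m+1})=w_{2m-1}\wedge\neg w_{2m+1}$.

*The program.* Stage $P_m$ consists of LOAD, then one block from Lemma 5 for each gate of $D_m$ in order, then EMIT. To specify the blocks, suppose that LOAD sets $G=R=\langle w\rangle$. After $a$ gates with values $\gamma_1,\ldots,\gamma_a$ have been evaluated, we have

$$G=R=\langle\gamma_a\cdots\gamma_1w\rangle.$$

Here $\gamma_i$ is in position $a+1-i$ and $w_i$ is in position $a+i$. The positions of the arguments of the next gate thus depend only on $D_m$, and we use the block for those positions. There are at most $s(m)+2$ gates, and no position used exceeds $s(m)+2m+2$. So $P_m$ is a fixed list of $O(s(m)^2)$ instructions, whose final EMIT produces $(y_v,y_d)=(\beta,\beta\wedge\eta)$.

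The whole program is

$$\mathrm{LOAD},\;P_1,\;P_2,\;P_3,\;\ldots$$

The first LOAD is only a delay, which ensures that every stage $P_m$ starts at a time $t>m$.

*Correctness.* Let the input $u$ have length $n$. Stage $P_m$ loads the sequence $w$ given by (A.2), in which $w_{2i-1}=1$ exactly when $i\le\min(t,n)$. Hence $\beta=1$ exactly when $\min(t,n)=m$. Since $t>m$, this happens exactly when $n=m$.

Every stage with $m\ne n$ therefore outputs $(0,0)$, even if it starts while the input is still arriving. In stage $P_n$ we have $(w_{2n},w_{2n-2},\ldots,w_2)=(u_0,\ldots,u_{n-1})$, so the output is $(1,C_n(u))$. It appears after $O\big(\sum_{m\le n}s(m)^2\big)=O(n\,s(n)^2)$ steps. □

This completes the proof of Theorem 2.

*Remark.* The bound obtained for Theorem 2(b) is $O(n^34^n)$. It drops to $O(n^22^n)$ if we use one stage per word, in order of length. For a word $v$ of length $m$, let $\eta$ be the constant that records whether $v\in L$, and let $\beta$ test whether $w$ begins with $1v_{m-1}\cdots1v_0\,0$. This takes $O(m)$ gates, hence $O(m^2)$ instructions, and $\beta=1$ exactly when $u=v$.

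### A.4. *Replacing plasticity by real weights*

This last step is needed only for Corollary 3.

**Lemma 7.** *For every program, some* St-RNN[ℝ] *has the same outputs as $\mathcal U$ on every input and at every time.*

**Proof.** Add a cell $o$ with $o^+=\sigma(1)$, so that $1-o$ is $1$ at time $0$ and $0$ afterwards. For each instruction $I$, the real number $\rho=\langle e_I(1)\,e_I(2)\cdots\rangle$ depends only on the program. Add three cells with

$$z_j^+=\sigma(3Z-j)\quad(j=0,1,2),\qquad Z=\rho\,(1-o)+z_0-z_1+z_2.$$

By (A.1) and induction, $Z(t)=\langle e_I(t+1)\,e_I(t+2)\cdots\rangle$ and $z_1(t)=e_I(t)$ for all $t\ge0$. So $z_1$ can take the place of $e_I$. Once all five command cells have been replaced, every weight is constant. □
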